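# Learning over Two Tree Tiers from Surface Strings Has No Computable Data Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grammars which ban 2-factors on tree tiers can be learned from well-formed trees. This paper asks how much data they require when the learner receives only surface strings. I assume that every node is pronounced as its own label and that word order is uniformly head-initial. With one tier, the string languages are deterministic context-free and have characteristic samples of computably bounded size. With two tiers, no learner has characteristic samples bounded by a computable function of the grammar size, even with negative examples. A second construction, which uses more tiers, gives the same lower bound within Swanson's class of *2-factor MTSL* tree languages. It applies to grammars over $n$ symbols which can be learned from $O(n^3)$ trees of at most five nodes each.

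**Keywords:** Formal learning · Computational syntax · Tree languages · Tier projection · Characteristic samples · Undecidability

## 1 Introduction

Syntactic constraints are stated over trees, but a learner hears strings. How much does the missing structure cost? The question is a natural one for subregular syntax, where many dependencies are described by *multi tier-based strictly 2-local* (MTSL-2) tree languages [7]. Swanson [14], building on string algorithms [8, 10], gives a learner for the subclass 2FMTSL. This learner, the MT2SLIA, takes trees as input, and Swanson proposes connecting it with methods that recover trees from surface strings. A later algorithm [15] covers MTSL-2 over arbitrary structures, but it too is given the structures.

This paper shows that no learner for 2FMTSL which works from strings can keep a computable bound on its data. This holds even for grammars which the MT2SLIA learns from a cubic number of constant-size trees. I also find the number of tiers at which the problem begins. For grammars that ban 2-factors, without the side conditions of 2FMTSL, one tier admits a computable bound and two tiers do not.

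The closest earlier lower bound is due to de la Higuera [4], who uses the undecidability of context-free equivalence [3] to rule out polynomial characteristic samples for context-free grammars. I use the same link between equivalence and data. However, the classical undecidability proofs rely on hidden nonterminals, as does the simulation of context-free grammars by dependency grammars [5]. Here every label is visible, and a grammar cannot even require a node to have a daughter. The main work is therefore to hide a computation in the bracketing alone. Other related work shows that structural input helps in learning context-free grammars [12], and that some categorial grammars remain learnable in the limit without it [9].

The paper proceeds as follows. Section 2 fixes the definitions. Section 3 turns Post's correspondence problem into a question about simple stack programs, and Sec. 4 encodes these programs in the two kinds of grammar. Section 5 treats the one-tier case and proves the two learning theorems. Section 6 lists what remains open.

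## 2 Preliminaries

**Trees.** Trees are finite, ordered, and labeled by an alphabet $\Sigma$. We write $\sigma(t_1\cdots t_k)$ for the tree with root $\sigma$ and subtrees $t_1,\dots,t_k$, and we often refer to a node by its label. A node $u$ *precedes* $v$ if it comes earlier in preorder and does not dominate $v$. "Left sister" and "right sister" always mean the adjacent one. The *surface string* of a tree is its sequence of labels in preorder.

**Tree tiers.** The projection of a tree on a tier $T\subseteq\Sigma$ adds a root marker $\rtimes$ and replaces each node outside $T$ by its sequence of daughters. This preserves preorder. Mothers and sisters in the projection are called *$T$-mothers* and *$T$-sisters*. The 2-factor $x\lhd y$ occurs on $T$ if some $x$ is the $T$-mother of some $y$. The 2-factor $x\prec y$ occurs on $T$ if some $x$ is the left $T$-sister of some $y$. Sibling factors thus concern adjacent tier sisters, as in the algorithm and examples of [14].

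**Grammars.** A *grammar* $G$ is a set of pairs $\langle T,f\rangle$, where $T$ contains the symbols of the 2-factor $f$ other than $\rtimes$. A tree is in $L(G)$ if, for each pair, $f$ does not occur on $T$. The set of surface strings of $L(G)$ is $Y(G)$. Membership in $Y(G)$ is decidable, since each string has finitely many trees.

*Example 1.* Ban $\rtimes\lhd m$, $m\lhd m$ and $m\prec m$ on the tier $\{l,m\}$, as in the movement example of [14]. The string $llmm$ is in $Y(G)$ because of the tree $l(l(m)\,m)$, although its tree $l(l(m\,m))$ is ill-formed. The string $lmm$ is not in $Y(G)$.

**2-paths.** If $u$ properly dominates $v$, their *interveners* are the nodes strictly between them. If $u$ precedes $v$, their interveners are those nodes properly below their lowest common ancestor which properly dominate one of them, or which are preceded by $u$ and precede $v$. Two nodes of $T$ form a 2-factor on $T$ exactly when no intervener is in $T$. A *2-path* $\langle f,I\rangle$ records the potential factor $f$ of two nodes and the set $I$ of labels of their interveners.

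**2FMTSL.** The class 2FMTSL [14] imposes two conditions. *Constraint uniqueness* requires each factor that never occurs on the tier $\Sigma$ in $L(G)$ to be banned on exactly one tier. *Tier-element independence* concerns each $\langle T,f\rangle\in G$ and each $\sigma\in T$ outside $f$. Some intervener set for $f$ in $L(G)$ must contain $\sigma$, and the smallest such sets must consist of tier symbols that occur in no smaller set. I use a stronger condition.

**Definition 1 (Transparency).** *A grammar $G$ is transparent if:*

1. *no factor is banned on two tiers;*
2. *each unbanned factor occurs on $\Sigma$ in a tree of $L(G)$ with at most five nodes;*
3. *for each $\langle T,f\rangle\in G$ and each $\sigma\in T$ outside $f$, the 2-path $\langle f,\{\sigma\}\rangle$ occurs in a tree of $L(G)$ with at most five nodes.*

A transparent grammar satisfies both 2FMTSL conditions. Moreover, the MT2SLIA recovers it from any sample containing the $O(|\Sigma|^3)$ trees of Definition 1. For each absent factor $f$, that algorithm starts with the symbols of $f$ and adds all singleton intervener sets, which gives exactly $T$. It then skips every other set, since each one meets $T$.

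**Learning.** A *sample* of a string language $Y$ is a finite set of strings, each correctly marked as a member or nonmember of $Y$. A *learner* is any function, computable or not, from an alphabet and a sample to a language. Following [4, 6], a sample $D$ is *characteristic* for $Y$ if the learner returns $Y$ on every sample of $Y$ containing $D$.

**Definition 2 (Computable data bound).** *A class of grammars has a computable data bound if there are a learner and a computable function $\varphi$ such that, for every $G$ in the class, $Y(G)$ has a characteristic sample whose strings have length at most $\varphi(|\Sigma|)$.*

Each alphabet has finitely many grammars and finitely many strings of each length. It is therefore equivalent to ask that total sample size be computably bounded in the size of the grammar.

## 3 Stack Scripts

When a tree is read in preorder, the ancestors of the current node form a stack. The string shows which symbols may be pushed, but not when they are popped. This section defines programs with the same property.

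**Instructions.** The stack alphabet $\Gamma$ is the disjoint union of two *sorts*, $\Gamma_1$ and $\Gamma_2=\{b\}$. A stack is a word over $\Gamma$ with its top on the right. The initial stack is $rs$, where $r,s\in\Gamma_1$. The *state* of a stack is its last $\Gamma_1$ letter. There are three kinds of instruction:

- $\mathrm{push}(\alpha)$ appends $\alpha$.
- $\mathrm{test}(M)$ fails unless the state is in $M\subseteq\Gamma_1$. We write $\mathrm{not}(M)$ for $\mathrm{test}(\Gamma_1\setminus M)$.
- $\mathrm{close}(C)$, where $C$ lies within one sort, nondeterministically removes a possibly empty suffix. A nonempty suffix must lie within that sort and begin with a letter of $C$.

We write $M(y)$ and $C(y)$ for the arguments of an instruction $y$. If $y$ is not a test, $M(y)=\Gamma_1$. If it is not a close, $C(y)=\varnothing$.

**The program.** Fix morphisms $g_1,g_2:\{1,\dots,k\}^*\to\{0,1\}^*$. A *solution* is a nonempty $u$ with $g_1(u)=g_2(u)$. Whether one exists is undecidable [11].

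Besides $r$ and $s$, let $\Gamma_1$ contain a letter $a$, counters $p_j,q_j$, and *marks* $m_{j,c}$, for $j\in\{1,2\}$ and $c\in\{0,1,\#\}$. It also contains a separate *guard* $h$ for each occurrence of Try in the program below. Let $N$ be the set of marks, and let $N_j$ consist of $q_j$ and the three marks $m_{j,c}$. Define

$$
\begin{aligned}
\mathrm{Try}(\gamma,P):={}&\mathrm{push}(h)\ \mathrm{test}\{h\}\ \mathrm{close}\{h\}\ \mathrm{test}(P\cup\{h\})\\
&\mathrm{push}(\gamma)\ \mathrm{test}\{\gamma\}\ \big(\mathrm{close}\{h\}\ \mathrm{push}(b)\big)^+,\\[2pt]
\mathrm{Emit}(j,c):={}&\mathrm{Try}(p_j,N_j)\ \mathrm{not}(N_j)\ \mathrm{Try}(q_j,\{p_j\})\ \mathrm{not}\{p_j\}\\
&\mathrm{Try}(a,\{s\})\ \mathrm{Try}(m_{j,c},\{a\})\ \mathrm{not}\{a\},\\[2pt]
\mathrm{Pop}(C):={}&\mathrm{close}\{b\}\ \mathrm{close}(C),\\[2pt]
\mathrm{Read}(c):={}&\mathrm{Pop}(N\setminus\{m_{1,c},m_{2,c}\})\ \mathrm{not}(N)\\
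&\mathrm{Pop}\{q_1,q_2\}\ \mathrm{not}\{q_1,q_2\}\ \mathrm{Pop}\{p_1,p_2\}\ \mathrm{not}\{p_1,p_2\}.
\end{aligned}
$$

Let $B_i$ consist of $\mathrm{Emit}(1,c)$ for the successive letters $c$ of $g_1(i)$, followed by $\mathrm{Emit}(2,c)$ for those of $g_2(i)$. Put $x_0:=\mathrm{close}(\Gamma_1\setminus\{r\})$ and $e:=\mathrm{test}\{r,a\}$. The program is the regular expression

$$
x_0\ \mathrm{Emit}(1,\#)\ \mathrm{Emit}(2,\#)\ (B_1\mid\cdots\mid B_k)^+\ \big(\mathrm{Read}(0)\mid\mathrm{Read}(1)\big)^*\ \mathrm{Read}(\#)\ e .
$$

From now on, distinct occurrences in this expression count as distinct instructions, and $K$ is the set of them. Write $x\to y$ if $y$ can immediately follow $x$. Within a Try, the edge from $\mathrm{push}(b)$ to the second $\mathrm{close}\{h\}$ is the *back edge*. An instruction is *late* if it is $e$ or belongs to a Read. The following hold by inspection.

- **(P1)** $x_0$ has no predecessor, $e$ has no successor, and no instruction succeeds itself. Neither $r$ nor $s$ is pushed, and only $x_0$ can remove $s$.
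- **(P2)** If $\mathrm{push}(\alpha)\to y$, then $C(y)$ contains no letter of the sort of $\alpha$. If also $\alpha\in\Gamma_1$, then $y$ is $\mathrm{test}\{\alpha\}$.
- **(P3)** Every $\mathrm{close}\{b\}$ is late, no push is late, and successors of late instructions are late.
- **(P4)** If $y\ne e$ and $r\in M(y)$, then $s\in M(y)$.

A *script* is a path under $\to$ starting at $x_0$. It is *complete* if it ends at $e$, and every script extends to a complete one. A *run* is an execution in which all tests succeed. A run is *strict* if $x_0$ leaves $s$ on the stack. A complete script determines a nonempty word $u$ by its choices of $B_i$, and a word $v\in\{0,1\}^*$ by its choices of Read.

**Lemma 1.** *Every complete script has a run. It has a strict run if and only if $v$ differs from $g_1(u)^R$ or from $g_2(u)^R$, where $R$ denotes reversal.*

*Proof.* Within a Try, $\mathrm{close}\{h\}$ cannot reach below the guard just pushed, since any older copy is covered by $b$. By induction, the state between Trys is never a guard. Hence $\mathrm{Try}(\gamma,P)$ appends one or more $b$'s, preceded by one of three things:

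- nothing, which is always possible;
- $\gamma$, which is possible exactly when the state is in $P$;
- $h\gamma$.

Removing $s$ and always choosing the first outcome gives a run.

A strict run must end in state $a$. Consider the $\mathrm{Emit}(j,c)$ that pushed this occurrence of $a$. No later Try has the outcome $h\gamma$. Such an $h$ would be covered by $b$ until the late instructions. These could not remove it either, since it lies directly on a $b$ and belongs to none of their sets $C$.

The tests now force the choices. This Emit appends $m_{j,c}$, each later $\mathrm{Emit}(j,\cdot)$ appends $p_j$ and $q_j$, and each later $\mathrm{Emit}(3-j,\cdot)$ appends no $\Gamma_1$ letter. Ignoring $b$'s, the stack before the first Read therefore ends in

$$a\,m_{j,c}\,(p_jq_j)^d,$$

where $c$ is letter $d+1$ of $g_j(u)^R\#$. Conversely, a strict execution can reach such a stack for every $j$ and every $0\le d\le|g_j(u)|$.

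These letters are separated by $b$'s, so each Pop removes at most one of them. In state $q_j$, a Read can and must remove exactly one pair $p_jq_j$. In state $m_{j,c}$, $\mathrm{Read}(c')$ succeeds exactly when $c'\ne c$, and it leaves state $a$. In state $a$, a Read keeps that state. Thus the execution can end in state $a$ exactly when $v\#$ has a letter in position $d+1$ and this letter differs from $c$. Since $\#$ occurs only at the ends of the two words, a suitable $d$ exists exactly when $v\ne g_j(u)^R$. ∎

If there is no solution, every script therefore has a strict run. If $u$ is a solution, take the complete script with choices $u$ and $v=g_1(u)^R$ that uses no back edge. This *critical script* has a run but no strict run. In it, each push is followed by an instruction $y$ with $C(y)=\varnothing$.

**Runs as trees.** The *tree of a run* is built from $r(s)$ by keeping a path of open nodes that spells the stack. For each instruction $y$, close the nodes it removes, and attach a leaf $y$ as the last daughter of the lowest open node. If $y$ is $\mathrm{push}(\alpha)$, also attach an open node $\alpha$ as its right sister.

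The surface string is $rs$ followed by the script, with $\alpha$ inserted after each $\mathrm{push}(\alpha)$. We call it the *transcript*. It does not depend on the run.

*Example 2.* Let $y_1,\dots,y_8$ be the instructions of a Try. Its three outcomes bracket the same string in three ways:

$$
\begin{array}{ll}
\text{nothing:}& y_1\ h(y_2\,y_3\,y_4\,y_5\ \gamma(y_6))\ y_7\,y_8\ b(\cdots\\
\gamma:& y_1\ h(y_2)\ y_3\,y_4\,y_5\ \gamma(y_6\,y_7\,y_8\ b(\cdots\\
h\gamma:& y_1\ h(y_2\,y_3\,y_4\,y_5\ \gamma(y_6\,y_7\,y_8\ b(\cdots
\end{array}
$$

Conversely, suppose a tree has a transcript as its surface string and its instructions are leaves. Its ancestor paths give a strict run provided that:

- **(R1)** $x_0$ is a daughter of $s$;
- **(R2)** each pushed letter is the right sister of its push and the mother of the next instruction;
- **(R3)** for consecutive instructions $x,y$, the highest ancestor of $x$ of each sort that does not dominate $y$, if there is one, is in $C(y)$;
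- **(R4)** the nearest $\Gamma_1$ ancestor of each instruction $y$ is in $M(y)$.

## 4 Grammar Constructions

I now give two pairs of grammars. In each pair, the second grammar adds one constraint, which prevents $x_0$ from removing $s$. The aim is for this constraint to change the string language exactly when a solution exists. The difficulty is that the grammars also generate strings which are not transcripts, and these must be accounted for too.

**Two tiers.** Let $\Sigma=K\cup\Gamma$ and $T_i=K\cup\Gamma_i$. The grammar $G$ bans every factor on $T_1$ and $T_2$ except those in Tab. 1. The grammar $G'$ also bans $s\prec x_0$ on $T_1$.

| Tier | Permitted factors |
|---|---|
| $T_1$ | $\rtimes\lhd r$ and $r\lhd s$ |
| $T_1$ | $\alpha\lhd\beta$ for $\alpha\in\Gamma_1$ and $\beta\in\Gamma_1\setminus\{r,s\}$ |
| $T_1$ | $\alpha\lhd y$ for $\alpha\in M(y)$ |
| $T_2$ | $\rtimes\lhd\sigma$ for $\sigma\in T_2$, and $b\lhd\sigma$ for $\sigma\in T_2\setminus\{x_0\}$ |
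| $T_i$ | $x\prec y$ if $x\to y$ and $x$ does not push a letter of $\Gamma_i$ |
| $T_i$ | $x\prec\alpha$ if $x$ pushes $\alpha\in\Gamma_i$ |
| $T_i$ | $\alpha\prec y$ for $\alpha\in C(y)\cap\Gamma_i$ |

**Table 1.** The factors permitted by $G$, where $x,y\in K$ and $i\in\{1,2\}$

A *padded transcript* is obtained from a transcript in two steps. First insert any word over $\Gamma_1\setminus\{r,s\}$ after $s$. Then replace each pushed $\alpha$ by a nonempty word of the same sort which avoids $r,s$ and begins and ends with $\alpha$.

**Lemma 2.** *If a complete script has a run, its padded transcripts are in $Y(G)$. If it has a strict run, they are in $Y(G')$.*

*Proof.* In the tree of the run, replace each pushed node by a unary chain spelling its replacement word. Hang the word after $s$ as a chain below $s$, closed before $x_0$. The dominance factors are permitted because the tests succeed.

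The top of each pushed chain has its push as left sister. Let $y$ be an instruction following $x$. If $x$ pushes a letter of $\Gamma_i$, then $y$ has no left $T_i$-sister, by (P2). Otherwise its left $T_i$-sister is $x$ or the first letter it removes. All these factors are permitted. Finally, $x_0$ has no left $T_2$-sister, and its left $T_1$-sister, if any, is in $C(x_0)$. That sister is $s$ only if the run is not strict. ∎

In any tree of $L(G)$, instructions are leaves, and no stack letter is the left tier sister of another. Since projection preserves preorder, we also have:

$(*)$ The first $T_i$ node after an instruction $x$ has a left $T_i$-sister, which is either $x$ or a $\Gamma_i$ ancestor of $x$.

**Lemma 3.** *In a tree of $L(G)$, let $x,y$ be consecutive instructions in preorder, and let $\omega$ be the word between them.*

1. *If $\omega$ is nonempty, then $x$ pushes its first letter $\alpha$ and is the left tier sister of that node. The word $\omega$ lies within one sort, avoids $r,s$, and forms a chain whose last node is the mother of $y$.*
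2. *Either $x\to y$, or $\omega$ is nonempty and the left sister of $y$ on the tier not containing $\omega$ is a proper ancestor of $x$. We call the second situation a* jump.
3. *If $x$ pushes $\alpha$ and $x\to y$, then $\omega$ is nonempty and ends in $\alpha$.*

*Proof.* (1) If $\omega$ contains a letter of $\Gamma_i$, the first such letter has left $T_i$-sister $x$, by $(*)$. Hence $x$ pushes it, so $\omega$ lies within one sort. Each further node of $\omega$ is a daughter of the previous one, since otherwise it would have a stack letter as left tier sister. The dominance constraints then exclude $r$ and $s$.

Suppose $y$ is not a daughter of the last node. Then its left $T_i$-sister is in $C(y)\cap\Gamma_i$. Since $C(y)$ lies within one sort, its left sister on the other tier is $x$. So $x\to y$, contradicting (P2).

(2) If $\omega$ is empty, apply $(*)$ on both tiers. The two left sisters of $y$ cannot both be stack letters, so one is $x$, and $x\to y$. If $\omega$ is nonempty, apply $(*)$ on the tier not containing it.

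(3) If $\omega$ were empty, the left sister of $y$ on the tier of $\alpha$ would be $x$ or a letter of the sort of $\alpha$. Table 1 and (P2) exclude both. The last letter of $\omega$ is $\alpha$ by (1) and (P2). ∎

**Lemma 4.** *$Y(G)=Y(G')$ if and only if there is no solution.*

*Proof.* Suppose there is a solution. The transcript of the critical script is in $Y(G)$ by Lemma 2. Suppose it also had a tree in $L(G')$. The added constraint gives (R1), and Tab. 1 gives (R3) and (R4).

For (R2), let $x$ push $\alpha$ and let $y$ be the next instruction. By Lemma 3, $\alpha$ is the mother of $y$ and has left tier sister $x$. Since $C(y)=\varnothing$, the left sister of $y$ on the other tier is also $x$. Thus every proper ancestor of $x$ dominates $\alpha$, and (R2) holds. The critical script would then have a strict run, a contradiction.

Now suppose there is no solution, and let $t\in L(G)\setminus L(G')$. We show that its surface string is in $Y(G')$.

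The tree $t$ has $s\prec x_0$ on $T_1$. An $x_0$ node has $T_2$-mother $\rtimes$ and no left $T_2$-sister. It is therefore unique, and is the first $T_2$ node of $t$. Hence the root is in $\Gamma_1$, so it is $r$, and $r$ occurs nowhere else. An $s$ node has $T_1$-mother $r$ and no left $T_1$-sister, so it too is unique. It follows that $s$ and $x_0$ are the first two daughters of the root, and all nodes below $s$ are in $\Gamma_1\setminus\{r,s\}$. Call the $T_1$-daughters of the root *top nodes*.

*Case 1: no top node is $e$.* Move all other daughters of the root below $s$, as its last daughters. The surface string and the $T_2$ projection are unchanged. By (P4), $s$ is a permitted $T_1$-mother for the moved top nodes. The new left $T_1$-sister of $x_0$, if any, is in $\Gamma_1\setminus\{r,s\}$. The resulting tree is in $L(G')$.

*Case 2: some top node is $e$.* By Lemma 3 and (P3), all instructions after a late instruction are late. By $(*)$, Lemma 3 and (P1), $e$ is the last node of $t$.

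Let $\beta\neq s$ be a top node in $\Gamma_1$. We claim that $\beta$ is a guard $h$, that its $T_1$-sisters are $\mathrm{push}(h)$ and the second $\mathrm{close}\{h\}$, and that it dominates no late instruction and no $b$.

Every top node other than $s$ and $e$ has $T_1$-sisters on both sides. No instruction $\mathrm{test}(P\cup\{h\})$ is a top node, since $r\notin P$. Within its Try, this test is the only permitted left $T_1$-sister of $\mathrm{push}(\gamma)$ and the only permitted right $T_1$-sister of the first $\mathrm{close}\{h\}$. So neither of those is a top node. The left $T_1$-sister of $\beta$ pushes $\beta$, so $\beta$ is a guard $h$. Its right $T_1$-sister is not $x_0$, and must therefore be the second $\mathrm{close}\{h\}$.

That sister is not late, so $\beta$ dominates no late instruction. Suppose $\beta$ dominated a $b$. The first $T_2$ node after the subtree of this $b$ would have a $b$ as left $T_2$-sister, so it would be late. But it comes no later than the right $T_1$-sister of $\beta$, a contradiction. This proves the claim.

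Now consider a jump $x\,\omega\,y$. If $\omega$ were over $\Gamma_1$, then $y$ would be a $\mathrm{close}\{b\}$. It would thus be a late instruction below some such $\beta$, which the claim excludes.

So $\omega\in b^+$ and $x$ is a $\mathrm{push}(b)$. The mother of $y$ is a $b$, so by the claim $y$ is a top node. Its left $T_1$-sister is then a top guard $h$ dominating $x$, and $y$ is the second $\mathrm{close}\{h\}$. Between the $\mathrm{push}(h)$ preceding this guard and $x$, there is no $b$. Hence there is no jump in that stretch, and by Lemma 3(3) no $\mathrm{push}(b)$ occurs in it before $x$. Thus $x$ belongs to the same Try as $h$, and $x\to y$ is its back edge.

Consecutive instructions of $t$ therefore always satisfy $x\to y$. By Lemma 3, the surface string is a padded transcript of a complete script. That script has a strict run, so Lemma 2 applies. ∎

**Transparent grammars.** The grammar $G$ bans some factors on both tiers, so it violates constraint uniqueness. To meet the 2FMTSL conditions, we let instructions dominate anything. This supplies small witnesses for the tier symbols. Each $y\in K$ receives a *stopper* $\bar y$, which is used to end its subtree in the critical string.

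Let $\Sigma=K\cup\bar K\cup\Gamma$, where $\bar K$ is the set of stoppers. The grammar $H$ has the following constraints, with $x,y\in K$.

- **(H1)** Ban $\bar y\lhd\sigma$ on $\{\bar y,\sigma\}$, for every $\sigma$.
- **(H2)** Ban $\alpha\lhd\bar y$ on $\{\alpha,\bar y\}\cup M(y)\cup(K\setminus\{y\})$, for $\alpha\in\Gamma_1\setminus M(y)$.
- **(H3)** Ban $\sigma\prec\tau$ on $K\cup\{\sigma,\tau\}$ in each of these cases:
  - one of $\sigma,\tau$ is a stopper;
  - both are stack letters;
  - $\sigma\in K$, $\tau\in\Gamma$, and $\sigma$ does not push $\tau$;
  - they are distinct instructions and $\sigma\not\to\tau$.
- **(H4)** Ban $x\prec y$ on $K\cup\{\alpha\}$, if $x$ pushes $\alpha$ and $x\to y$.
- **(H5)** Ban $\alpha\prec y$ on $K\cup\{\alpha\}\cup(C(y)\cap\Gamma_i)$, for $\alpha\in\Gamma_i\setminus C(y)$ and $y\ne x_0$.

The grammar $H'$ also bans $s\prec x_0$ on $K\cup\{s\}$.

**Lemma 5.** *$H$ and $H'$ are transparent.*

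*Proof.* No factor is given two tiers. For $z\in K$, neither $z\lhd\sigma$ nor $z\prec z$ is ever banned, and no factor containing $\rtimes$ is banned. The unbanned factors are thus witnessed by the trees $\sigma$, $\sigma(\tau)$ and $z(\sigma\,\tau)$. The singleton intervener sets are witnessed as follows.

| Banned factor | Tier symbol | Tree |
|---|---|---|
| $\alpha\lhd\bar y$ in (H2) | $\sigma\in M(y)\cup(K\setminus\{y\})$ | $\alpha(\sigma(\bar y))$ |
| any $\sigma\prec\tau$ | $z\in K$ | $z(z(\sigma)\ z(\tau))$ |
| $x\prec y$ in (H4) | $\alpha$ | $x(x\ \alpha(y))$ |
| $\alpha\prec y$ in (H5) | $\beta\in C(y)\cap\Gamma_i$ | $y(\beta(\alpha)\ y)$ |

In the second tree, every pair related by precedence is either $z\prec z$ or has $z$ as an intervener, and $z$ lies on every sibling tier. In each other tree, the displayed factor is the only one subject to a constraint, and its intervener lies on its tier. So all four trees are well-formed. ∎

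**Lemma 6.** *$Y(H)=Y(H')$ if and only if there is no solution.*

*Proof.* Put two nodes in the same *level* if they have the same nearest proper ancestor in $K$, or if neither has one. A level is a forest in which instructions are leaves. Every sibling tier contains $K$, so the sibling constraints can be checked separately in each level.

Suppose there is no solution. Let $t\in L(H)$ have a level in which $s\prec x_0$ occurs on $K\cup\{s\}$. We first determine the preorder of this level, and then rebuild it.

Let $y_1,\dots,y_m$ be its instructions in order. By (H3), consecutive ones are equal or related by $\to$. Since $x_0$ is among them, $y_1=x_0$. The level has no stopper $\bar y$: by (H1) it would be a leaf, so it would have a sister on $K\cup\{\bar y\}$, contrary to (H3). The preorder is therefore

$$\omega_0\,y_1\,\omega_1\cdots y_m\,\omega_m,\qquad \omega_i\in\Gamma^*.$$

If $\alpha$ occurs in $\omega_i$ with $i\ge1$, the left sister of its first occurrence on $K\cup\{\alpha\}$ is $y_i$ or another $\alpha$. By (H3), it is $y_i$, and $y_i$ pushes $\alpha$. In particular, $s$ occurs in $\omega_0$. Conversely, if $y_i$ pushes $\alpha$ and $y_{i+1}\ne y_i$, then $\omega_i$ is nonempty. Otherwise the left sister of $y_{i+1}$ on $K\cup\{\alpha\}$ would be $y_i$ or $\alpha$. The first violates (H4), and the second violates (H5) by (P2).

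Merging repetitions among the $y_i$ gives a script, which has a strict run. Rebuild the level as follows. Make $\omega_0$ a chain, keep it open down to its last $s$, and close the rest before $y_1$. Then follow the run as in Sec. 3. Perform each removal before the first copy of its instruction. Treat all the letters following the copies of one push as one stack letter, opening them one below another and closing them together. Keep the original subtree below each $y_i$. The result is a tree with the same surface string, and the other levels are unchanged.

For the sibling constraints, suppose $u$ precedes $v$ in the new level and no instruction intervenes.

- If $u$ is $y_i$, then $v$ is $y_{i+1}$ or belongs to $\omega_i$. The form of the preorder gives (H3). For (H4), the nodes of $\omega_i$ dominate $y_{i+1}$ and so intervene.
- If $u$ is a stack letter, then $v$ is the instruction at which it is closed. If $v=x_0$, no constraint of $H'$ applies, since no $s$ is closed. Otherwise the first removed letter is in $C(v)$ and has the sort of $u$. It is either $u$ itself or an intervener, so (H5) holds.

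Constraint (H1) is unaffected. For (H2), only pairs with $\bar y$ below some $y_i$ and $\alpha$ above that $y_i$ need checking. If $y_i\ne y$, then $y_i$ is an intervener on the tier. If $y_i=y$, its nearest $\Gamma_1$ ancestor is in $M(y)$, and that node intervenes.

Rebuilding each offending level in turn gives a tree of $L(H')$. Hence $Y(H)=Y(H')$.

Now suppose there is a solution. Take the tree of a run of the critical script, and give each instruction $y$ the single daughter $\bar y$. The checks just made show that this tree is in $L(H)$, where $s$ may be closed at $x_0$.

Suppose its surface string had a tree in $L(H')$. A stopper has no daughters by (H1) and no sisters by (H3). So each $\bar y$ is the only descendant of the preceding $y$. Deleting the stoppers leaves a tree for the transcript whose instructions are leaves. We check (R1)–(R4).

- The added constraint gives (R1).
- By (H3), the left sister of a pushed letter is its push. The next instruction $y$ has $C(y)=\varnothing$, so by (H5) it has no stack letter as left sister. This gives (R2).
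- Let $\alpha$ be the highest ancestor of its sort that is lost on passing to $y$. The interveners between $\alpha$ and $y$ are all stack letters of the other sort. So (H5) gives (R3).
- Only $b$'s and $y$ lie between $\bar y$ and its nearest $\Gamma_1$ ancestor. So (H2) gives (R4).

The critical script would thus have a strict run, a contradiction. ∎

## 5 Identification from Surface Strings

I first show that a single tier cannot support such a construction. A string may still have many trees, but one deterministic stack can keep track of them all.

**Lemma 7.** *If all constraints of $G$ use one tier, then $Y(G)$ is deterministic context-free, and a deterministic pushdown automaton for it can be computed from $G$.*

*Proof.* Let $T$ be the tier. For $\sigma\in T\cup\{\rtimes\}$, let $c(\sigma)\subseteq T^*$ be its set of permitted tier daughter strings. We use only that these sets are nonempty, regular and prefix-closed. Call a tree over $T\cup\{\rtimes\}$ *legal* if each node $\sigma$ has its daughter string in $c(\sigma)$. Let $Z$ be the set of surface strings of legal trees.

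Let $\pi$ erase the letters outside $T$. A noninitial letter outside $T$ can always be attached as a leaf at its place in the preorder, without changing the projection. So a nonempty $w$ is in $Y(G)$ exactly when either

- $w_1\notin T$ and $\rtimes\pi(w)\in Z$, or
- $w_1\in T\cap c(\rtimes)$ and $\pi(w)\in Z$.

It therefore suffices to recognize $Z$ deterministically.

Fix an input $w$. Say that position $i$ is *live at $n$* if $w_i\cdots w_n\in Z$. Every position is live at itself, and two further facts hold.

(a) If $i$ is live at $n$ and $i\le k\le n$, then $i$ is live at $k$. Indeed, prefix closure lets us repeatedly delete the last leaf.

(b) If $i$ is live at $k$ and $k$ is live at $n$, then $i$ is live at $n$. Indeed, we can substitute the second tree for the last leaf of the first.

Let $\mu$ be a morphism to a finite monoid which recognizes every $c(\sigma)$. Let $F(i,j)$ be the set of values $\mu(z)$, where $z$ is the string of roots of a sequence of legal trees spelling $w_i\cdots w_j$. In particular, $F(j+1,j)=\{1\}$. Put

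$$U(i,j)=\bigcup_{i<k\le j+1}F(k,j).$$

Suppose $i<j$ are consecutive live positions at $n$. By (a), a legal tree starting at $j$ can end at any position up to $n$. Hence

$$F(j,n)=\mu(w_j)\,U(j,n).\tag{1}$$

Now let $i<k\le j$, and consider a sequence of legal trees spelling $w_k\cdots w_n$. The root of the tree containing $j$ is live at $j$ by (a), and so at $n$ by (b). It must therefore be $j$ itself. This shows that $F(k,n)=F(k,j-1)F(j,n)$, and so

$$
\begin{aligned}
F(i+1,n)&=F(i+1,j-1)\,F(j,n),\\
U(i,n)&=U(i,j-1)\,F(j,n)\ \cup\ U(j,n).
\end{aligned}\tag{2}
$$

After $n$ letters, the automaton has one stack record for each live position $i$, in increasing order. The record is

$$\big(w_i,\ F(i+1,j-1),\ U(i,j-1)\big),$$

where $j$ is the next live position, or $n+1$ if $i=n$. There are finitely many possible records. The first letter creates the record $(w_1,\{1\},\{1\})$.

On reading $y=w_{n+1}$, the automaton tests, for the top record, whether $F(i+1,n)\mu(y)$ meets $\mu(c(w_i))$. This holds exactly when some legal tree for $w_i\cdots w_{n+1}$ has $n+1$ as a daughter of its root.

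If the test fails, the automaton pops the record, extends the next record to position $n$ using (1) and (2), and tests again. A popped position $i$ is not live at $n+1$. Otherwise the mother of $n+1$ in its tree would be a position $k\ge i$, live at $n$, which passed the test.

If the test succeeds, all remaining positions are live at $n+1$, by (a) and (b). The automaton then pushes $(y,\{1\},\{1\})$, which restores the invariant. The stack empties exactly when position 1 ceases to be live, and the automaton then rejects. It accepts all other nonempty inputs. ∎

**Theorem 1.** *One-tier grammars have a computable data bound. It is attained by a computable learner that uses only positive examples.*

*Proof.* Language equivalence of deterministic pushdown automata is decidable, by Sénizergues's theorem [13]. There are finitely many one-tier grammars over $n$ symbols. By Lemma 7, we can therefore compute a length $\varphi(n)$ such that any two of their distinct string languages differ on a string of at most that length.

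The learner considers the one-tier grammars which generate all the positive examples. It chooses one that generates the fewest strings of length at most $\varphi(n)$. If the sample includes all such strings of the target, the chosen language agrees with the target up to that length, and so equals it. ∎

**Theorem 2.** *For each of the following classes, equality of surface languages is undecidable and there is no computable data bound, even with negative examples:*

1. *grammars with two tiers;*
2. *transparent grammars, and hence 2FMTSL grammars.*

*Proof.* The grammars $G,G'$ and $H,H'$ are computable from $g_1,g_2$. Undecidability follows from Lemmas 4, 5 and 6.

For the data bound, we argue as in [4]. Suppose a learner for one of the classes has a computable bound $\varphi$. Take two grammars in the class, over the same alphabet $\Sigma$, whose string languages agree up to length $\varphi(|\Sigma|)$. The union of their characteristic samples is a sample of both languages. The learner must return both on this sample, so they are equal. We could thus decide equality by testing the finitely many strings of length at most $\varphi(|\Sigma|)$, a contradiction. ∎

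Both theorems also hold for uniformly head-final order. It suffices to mirror the trees, reverse the sibling factors, and reverse the strings.

## 6 Conclusion

The tree input assumed in [14] cannot be dropped while keeping any computable guarantee on data. Transparent grammars are identified from $O(|\Sigma|^3)$ small trees, yet every learner of their surface strings needs sentences whose lengths have no computable bound. For grammars that ban 2-factors without the side conditions, this obstacle first appears at two tiers. A learner with a data bound must therefore receive more than grammatical and ungrammatical strings, address a smaller class, or aim at less than exact identification.

Three questions remain. First, the two lower bounds use different grammars, and I have not shown that two tiers suffice when the 2FMTSL conditions are also imposed. Second, the two tiers used here overlap without being nested, so the nested and disjoint arrangements proposed for phonology in [1] may behave differently. Third, Theorem 1 gives only a computable bound, and the actual data complexity for one tier is open.

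The device in Sec. 3 of guessing a mismatch and locating it with a counter is classical; see [2] for its use with reversal-bounded machines.
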